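\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\bA}{\bm{A}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\tX}{\widetilde{\bm{X}}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bbm}{\bm{m}}
\newcommand{\bo}{\bm{o}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\ox}{\bar{\bm{x}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\oeps}{\bar{\epsilon}}
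\DeclareMathOperator{\var}{\mathsf{Var}}
\DeclareMathOperator{\cov}{\mathsf{Cov}}

\title{Gaussian Fluctuations of Information in Orthogonally Invariant Tree Networks at a Regular Minimum of the Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tree network of generalized linear models passes an IID signal through alternating random matrices and scalar channels. For orthogonally invariant matrices, Reeves proposed a potential function with one term per component, whose minimum is the limiting mutual information when the prior and the channels are Gaussian. This paper proves a second-order version of that statement for non-Gaussian networks of any fixed shape.

We assume bounded deterministic singular values, finite moments of all orders, Gaussian noise on the observations, and a regular potential, meaning that its minimum is unique, interior and nondegenerate. In dimension $N$, the mutual information is then within $O(N^{1/3+\varepsilon})$ nats of $N$ times the minimum, and the information density satisfies a central limit theorem with convergence of all moments. The variance is explicit and is again a sum with one term per component. The channels need not be continuous. Under explicit nondegeneracy conditions on the spectra, the prior and the channels, regularity holds for almost every choice of the observation noise levels.
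\end{abstract}

\section{Introduction}

A generalized linear model (GLM) multiplies an unknown vector by a known matrix and sends each entry of the product through a scalar channel. When the output of one GLM serves as the input of others, the result is a tree network with hidden vectors $\underline{\bX}$, observations $\underline{\bY}$ at the leaves, and matrices $\underline{\bA}$. What the observations reveal is measured by the information density
\begin{align}
\imath=\log\frac{p(\underline{\bY}\mid\underline{\bX},\underline{\bA})}{p(\underline{\bY}\mid\underline{\bA})},
\end{align}
whose mean is the mutual information. If all dimensions are proportional to $N$, the mean is of order $N$. As in finite blocklength information theory \cite{ppv}, the next question is what happens on the scale $\sqrt N$.

Reeves \cite{reeves} associated a potential function $\cF_N$ with every network of orthogonally invariant matrices. The main theorem of \cite{reeves} states that the minimum of the potential gives the mutual information up to $o(N)$, and its minimizer the minimum mean-squared error (MMSE), when the prior and all channels are Gaussian. For general channels the same formulas are postulated.

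For IID Gaussian matrices, the first-order theory has been proved for the linear model \cite{rp,barbier16}, the GLM \cite{barbier19}, two layers \cite{gabrie}, and serial networks of any depth with bounded smooth activations \cite{chenxia}. For other invariant ensembles, it has been proved for the linear model when the matrix has a Gaussian factor \cite{bmmk} or satisfies a high-temperature condition \cite{li}. Recent preprints find the limiting free energy of related spin glass and perceptron models with invariant disorder \cite{oai}. All of these results concern the term of order $N$. Finer asymptotics are available for the spiked Wigner model \cite{ekj} and for Gaussian inputs on Rayleigh fading channels \cite{hoydis}. We know of no published central limit theorem for the information density of a non-Gaussian multilayer network, even with IID Gaussian matrices.

\subsection{Contributions}

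We consider a fixed tree with bounded deterministic singular values, an IID prior, and separable channels. The prior and channels have finite moments of all orders, and the observations contain Gaussian noise. The first two results below also assume that the potential is regular (Definition~\ref{def:regular}).
\begin{itemize}
\item \textit{Mutual information:} For every $\varepsilon>0$,
$I(\underline{\bX};\underline{\bY}\mid\underline{\bA})=N\min\cF_N+O(N^{1/3+\varepsilon})$.
In particular, there is no correction of order $\sqrt N$. No high-temperature condition is imposed, and the potential may have other local minima.
\item \textit{Fluctuations:} The variable $(\imath-N\min\cF_N)/\sqrt N$ is asymptotically Gaussian. Its variance is a sum of scalar quantities, one for the prior and one for each matrix and each channel.
\item \textit{Genericity:} Under the nondegeneracy conditions of Assumption~\ref{ass:nondeg}, the potential is regular for almost every choice of the noise levels at the leaves.
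\end{itemize}

\subsection{Overview of the method}

We build the network one row at a time, using observations in additive Gaussian noise as surrogates for the missing rows. This is a replacement argument of Lindeberg type \cite{chatterjee}, and each step resembles an update in the expectation consistent approximation \cite{opper}. As in the work of Guerra and Toninelli \cite{gt}, a central limit theorem follows once the overlaps concentrate fast enough. Here they must concentrate faster than $N^{-1/4}$, which is the rate that concentration of $\imath$ and convexity would give.

To pass this rate we optimize the signal-to-noise ratios of the surrogates separately for each realization. Choosing them adaptively goes back to Barbier and Macris \cite{bm}. Obtaining concentration at a point of contact with a smooth function comes from Mourrat's Hamilton--Jacobi approach \cite{mourrat}. Because our choice depends on the signal, it breaks the symmetry between the signal and a posterior sample. We make up for this with identities of Ghirlanda--Guerra type \cite{gg}. The result is an estimate that improves itself until the overlaps concentrate at rate $N^{-1/3+\varepsilon}$. The proofs of the theorems are in the appendices.

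\section{Gaussian Noise Transforms of a Single Stage}

\subsection{Stages and their scalar models}

A \emph{stage} takes a vector in $\reals^n$, applies an independent Haar orthogonal matrix to obtain $\bz$, and produces conditionally independent outputs $b_1,\dots,b_n$. In a \emph{gain stage}, $b_i=\sigma_iz_i$ with known $\sigma_i\ge0$. In a \emph{channel stage}, $b_i\sim Q(\cdot\mid z_i)$. A stage is \emph{terminal} if its output is observed in Gaussian noise, and \emph{hidden} if its output is passed to other stages.

For an input power $\rho$, a variance $v\in(0,\rho]$ and a signal-to-noise ratio (SNR) $s$, the scalar model of a stage is
\begin{align}
\omega\sim\normal(0,\rho-v),\qquad z=\omega+\sqrt v\,\zeta,\qquad y=\sqrt s\,b+w. \label{eq:scalar}
\end{align}
Here $\zeta$ and $w$ are independent standard Gaussian variables with density $\phi$, and $b$ is the output for input $z$. In a gain stage, $\sigma$ is drawn uniformly from the gains and all densities are conditional on it. Let $p(y\mid z)$ and $p_v(y\mid\omega)$ be the conditional densities of $y$. Put $\nu=\phi(w)$ for a hidden stage and $\nu=p(y\mid z)$ for a terminal stage, and define
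\begin{align*}
\psi(v,s)=\E\log\frac{\nu}{p_v(y\mid\omega)},\qquad M(v,s)=\E\var(z\mid y,\omega,\sigma).
\end{align*}

\subsection{The transform}

Observing $z$ in Gaussian noise at SNR $t$ reduces its variance from $v$ to $u=v/(1+tv)$. We call $u$ \emph{feasible} at $t$ if $0\le u\le\rho/(1+t\rho)$. The information gained by exchanging this observation for $y$ is
\begin{align*}
H(t,s,u)=\psi(v,s)-\tfrac12\log(1+tv),\qquad v=\frac{u}{1-tu}.
\end{align*}
For a gain stage, $H=\frac12\E\log(1-tu+s\sigma^2u)$, and we use this formula wherever the logarithm is defined. For $0<u\le\rho$ let
\begin{align}
\Phi(u,s)=\max_t\big\{H(t,s,u)+\tfrac12tu\big\}, \label{eq:Phi}
\end{align}
where $t$ ranges over the real numbers for which $H$ is defined. Denote the maximizer by $\tau(u,s)$.

These are the transforms of \cite{reeves}. For a gain stage, $\Phi(u,s)=J(su)$, where $J$ is the integrated R-transform of the law of $\sigma^2$. For a channel stage, let $I(r,s)=\frac12\log(\rho/v)+\psi(v,s)$ with $1/v=1/\rho+r$. This is the information in $y$ together with a Gaussian observation of $z$ at SNR $r$. Substitution gives
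\begin{align}
\Phi(u,s)=\sup_{r\ge0}\big\{I(r,s)-\tfrac12ru\big\}-I^*_\rho(u),\qquad I^*_\rho(u)=\tfrac12\Big(\log\frac\rho u+\frac u\rho-1\Big). \label{eq:legendre}
\end{align}

\begin{lemma}\label{lem:Phi}
Let $s>0$, and let $Q$ satisfy Assumption~\ref{ass:channels} below.
\begin{enumerate}[(i)]
\item $\Phi$ is concave in $u$, with $2\partial_u\Phi=\tau\ge0$. For a hidden stage it is concave in $s$, with $0\le2\partial_s\Phi\le\E b^2$.
\item $H(t,s,u)$ does not decrease as $u$ moves toward a maximizer of $\Phi(\cdot,s)-t\,\cdot/2$.
\item Unless the stage is a channel stage and \eqref{eq:Phi} is attained at $v=\rho$, the maximizer is the solution of $M=u$, it is nondegenerate, and $\Phi$ is smooth near $(u,s)$.
\item $H$ and $\Phi$ extend continuously to $u=0$, with value $\psi(0,s)=\E\log(\nu/p(y\mid z))$.
\end{enumerate}
\end{lemma}

\begin{proof}
The I-MMSE relationship and its derivative \cite{gsv,payaro} give $\partial_v\psi=(v-M)/(2v^2)$ and $\partial M/\partial(1/v)=-\E\var(z\mid y,\omega,\sigma)^2\le-M^2$. Hence
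\begin{align*}
u^2\partial_uH=\partial_t\big(H+\tfrac12tu\big)=\tfrac12(u-M).
\end{align*}
For a gain stage the same holds on the extended domain, with $M=\E(1/v+s\sigma^2)^{-1}$. Thus the objective in \eqref{eq:Phi} is strictly concave. At an interior maximizer, $\tau=1/M-1/v$, which is nonnegative and does not increase with $u=M$. At the boundary, $\tau=1/u-1/\rho$. This proves (ii), (iii) and the first part of (i); smoothness of $\psi$ follows from \eqref{eq:calculus} below. Concavity in $s$ follows from $\Phi=J(su)$, or from \eqref{eq:legendre} and the joint concavity of $I(r,s)$ \cite{payaro}. The derivative $2\partial_s\Phi$ is at most $u\E\sigma^2$ in the first case and is an MMSE of $b$ in the second.

Finally, $\psi(v,s)-\psi(0,s)=I(z;y\mid\sigma)-I(\omega;y\mid\sigma)$ decreases to zero with $v$, by lower semicontinuity of mutual information. By Dini's theorem the convergence is locally uniform in $(\rho,s)$. This gives (iv).
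\end{proof}

\section{Tree Networks}

\subsection{Problem formulation}

The root of a fixed finite tree, indexed by $0$, outputs $n_0$ IID copies of a variable $X$. Every other node $e$ is a stage of dimension $n_e$ whose input is the output of its parent. After a gain stage, coordinates with zero gain may be deleted, or zeros appended. The leaves are terminal stages, observed as in \eqref{eq:scalar} at fixed SNRs $s_e>0$. All matrices are known.

A GLM with orthogonally invariant matrix $\bA=\bm U\bm S\bm V^T$ is a gain stage followed by a channel stage. So this model describes the networks of \cite{reeves}, conditionally on the singular values. The linear model $\bY=\sqrt s\bA\bX+\bW$ is a single terminal gain stage.

\begin{assumption}[Matrices]\label{ass:matrices}
The ratios $n_e/N$ stay in a compact subset of $(0,\infty)$. The gains are deterministic and bounded uniformly in $N$.
\end{assumption}

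\begin{assumption}[Prior and channels]\label{ass:channels}
The prior and the kernels $Q_e$ do not depend on $N$. For every $k$ there is $C_k$ such that $\E|X|^k\le C_k$ and $\int|b|^kQ_e(\mathrm db\mid z)\le C_k(1+|z|)^{C_k}$.
\end{assumption}

Define the input powers recursively by $n_j\rho_j=n_e\E b^2$ for each child $j$ of $e$, where $b$ follows the scalar model of $e$, and $b=X$ at the root. The potential has one variable $u_e'$ for the output of each non-terminal node. The input variable of a child $j$ is given by $n_ju_j=n_eu_e'$, and we require $0\le u_j\le\rho_j$. With $\Phi_0(\cdot,s)=I_X(s)=I(X;\sqrt sX+w)$, let
\begin{align}
\cF_N(\bu)=\sum_{e\text{ not terminal}}\frac{n_e}N\sup_{s\ge0}\big\{\Phi_e(u_e,s)-\tfrac12su_e'\big\}+\sum_{e\text{ terminal}}\frac{n_e}N\,\Phi_e(u_e,s_e). \label{eq:potential}
\end{align}
This is the potential of \cite[Definition~1]{reeves}, with each channel input replaced by its Gaussian approximation and all Legendre transforms taken over nonnegative SNRs.

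\subsection{Regular sequences}

Given one number $t_j$ for each stage, we always write $s_e=\sum_{j\text{ child of }e}t_j$ when $e$ is not terminal. A \emph{stationary point} is a pair $(\bu,\bt)$ such that
\begin{align}
t_e=\tau_e(u_e,s_e)\ \text{ for every stage},\qquad u_e'=2\partial_s\Phi_e(u_e,s_e)\ \text{ for every non-terminal node}. \label{eq:stationary}
\end{align}

\begin{definition}\label{def:regular}
A sequence of networks is \emph{regular} if there is $c>0$ such that, for all large $N$, some stationary point $(\bu^*,\bt^*)$ has the following properties.
\begin{enumerate}[(i)]
\item For every stage, $u_e^*\ge c$, $t_e^*\ge c$, and $u_e^*$ is feasible at $t_e^*$. For every channel stage, $v_e^*=u_e^*/(1-t_e^*u_e^*)$ is at most $\rho_e-c$.
\item $\cF_N(\bu)\ge\cF_N(\bu^*)+c|\bu-\bu^*|^2$ for all $\bu$.
\end{enumerate}
\end{definition}

The variance is computed from the scalar models at this point, working from the leaves to the root. For a stage $e$, with $(t,s,u,v)=(t_e^*,s_e^*,u_e^*,v_e^*)$, put
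\begin{gather}
\bar\mu_e=\sum_{j\text{ child of }e}\mu_j,\qquad T_e=\log\frac{\nu}{p_v(y\mid\omega)}+\bar\mu_eb^2,\qquad \mu_e=\frac{\E[(\zeta^2-1)T_e]-tu}{2v}, \label{eq:mu}\\
V_e=\E\var(T_e\mid\sigma)-tu-2\mu_etuv-2\mu_e^2\rho_e^2. \label{eq:Ve}
\end{gather}
The multiplier $\mu_e$ accounts for fluctuations of the input power of $e$. At the root, let $y=\sqrt{s_0^*}X+w$, $T_0=\log(\phi(w)/p(y))+\bar\mu_0X^2$ and $V_0=\var(T_0)$. The total variance is
\begin{align*}
V^{(N)}=\sum_e\frac{n_e}N\,V_e,
\end{align*}
where the sum includes the root.

\subsection{Results}

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{ass:matrices} and \ref{ass:channels} hold and that the sequence is regular. For every integer $k\ge1$ and every $\varepsilon>0$,
\begin{align*}
\E\Big[\Big(\frac{\imath-N\min\cF_N}{\sqrt N}\Big)^k\Big]=g_k\big(V^{(N)}\big)+O(N^{-1/6+\varepsilon}),
\end{align*}
where $g_k(V)=(k-1)!!\,V^{k/2}$ for even $k$ and $g_k=0$ for odd $k$. In particular,
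\begin{align*}
I(\underline{\bX};\underline{\bY}\mid\underline{\bA})=N\min\cF_N+O(N^{1/3+\varepsilon}),
\end{align*}
and $(\imath-N\min\cF_N)/\sqrt N$ converges in distribution to $\normal(0,V)$ whenever $V^{(N)}\to V$.

If, moreover, a vector is observed directly, through a terminal gain stage $e$ with unit gains, then its MMSE per coordinate is $u_e^*+O(N^{-1/3+\varepsilon})$.
\end{theorem}

\begin{example}[Linear model]
For a terminal gain stage, $\E[(\zeta^2-1)T_e]$ and $\E\var(T_e\mid\sigma)$ both equal $\E[sv\sigma^2/(1+sv\sigma^2)]=1-M/v=tu$. Hence $\mu_e=V_e=0$. For a regular linear model, the variance per coordinate is therefore that of the scalar channel $\sqrt{t^*}X+w$. The spectrum enters only through $t^*$.
\end{example}

\begin{assumption}[Nondegenerate networks]\label{ass:nondeg}
The network is a tree of GLMs whose dimension ratios and spectral distributions converge, and:
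\begin{enumerate}[(i)]
\item For each matrix, neither $\bA^T\bA$ nor $\bA\bA^T$ has a point mass as its limiting spectrum.
\item Each channel has the form $b=\varphi_e(z,\xi)+\kappa_ew'$, with independent noise $\xi$ and standard Gaussian $w'$, where $\kappa_e>0$ if the channel is hidden. Also $\E[zb]\ne0$ for $z\sim\normal(0,\lim\rho_e)$.
\item Either $X$ has infinite entropy (for example, it is not discrete), or $X$ is nonconstant and $\varphi_e$ is uniformly Lipschitz in $z$ for the GLMs attached to the root.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:generic}
Under Assumptions \ref{ass:matrices}--\ref{ass:nondeg}, the sequence is regular and $V^{(N)}$ converges for Lebesgue-almost every vector of terminal SNRs. The same holds for the linear model under Assumptions \ref{ass:matrices} and \ref{ass:channels}, if $n_0=N$, the prior is nonconstant, and the spectrum converges to a law other than the point mass at zero.
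\end{theorem}

Both $\frac1NI(\underline{\bX};\underline{\bY}\mid\underline{\bA})$ and $\min\cF_N$ are uniformly Lipschitz in the terminal SNRs. In the setting of Theorem~\ref{thm:generic}, their difference therefore tends to zero at the exceptional SNRs as well.

\section{Conclusion}

At a regular minimum, the potential of \cite{reeves} gives the mutual information to a precision finer than the fluctuations of the information density, and the variance of those fluctuations is additive too. Several questions remain. We do not claim that the exponent $1/3$ is optimal, and we identify the MMSE only for directly observed vectors. Regularity excludes exact recovery of a layer, uninformative layers, and ties between global minima. At a tie, the heuristics of \cite{lucibello} suggest a non-Gaussian limit and a correction of order $\sqrt N$.

\appendices

\section{Replacing One Row}\label{app:row}

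Appendices \ref{app:row}--\ref{app:moments} use the hypotheses of Theorem~\ref{thm:main}. Constants $c,C$ do not depend on $N$. A quantity is \emph{negligible} if it is $O(N^{-A})$ for every $A$. Following \cite{eky}, we write $\xi\prec\alpha$ if $\mathbb P(\xi>N^\varepsilon\alpha)$ is negligible for every $\varepsilon>0$, uniformly in deterministic parameters, and $\xi=O_\prec(\alpha)$ if $|\xi|\prec\alpha$. We put $\ell=N^\varepsilon$, where $\varepsilon$ is arbitrarily small and is chosen last, and absorb powers of $\ell$ into $\prec$. The variables to which we apply $\prec$ have moments bounded by powers of $N$. So these bounds pass to conditional expectations, and events of negligible probability can be discarded.

\subsection{Hybrid networks}

List the stages so that parents precede children. Put the gains of each gain stage in uniformly random order, which does not change the law of $\imath$. We install the rows of the Haar matrices one at a time, stage by stage. Installing a row creates its output and, in a terminal stage, its observation.

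Let $d_j$ be the number of rows of stage $j$ that are still missing. In their place we observe the \emph{surrogate} $\sqrt{t_j}\bX_j+\bW_j$. Here $\bX_j$ is the part of the input of $j$ created so far, projected orthogonally to the installed rows of $j$. The standard Gaussian vectors $\bW_j$ do not depend on $\bt$. The vector $\bt$ ranges over a compact box with positive entries, and coordinates with $d_j=0$ are dropped. Let $\imath(\bt)$ be the information density between the root and hidden outputs and all observations, given the installed rows and gains. The first hybrid is a Gaussian channel on the root, and the last is the original network.

Write $\langle\cdot\rangle$ for the posterior average at $\bt$, $\bx_j$ for a posterior sample of $\bX_j$, and $\ox_j=\bx_j-\bX_j$. Superscripts denote independent samples. A sample has the same joint law with the observations as the signal; this is the Nishimori identity. Bayes' rule and Jensen's inequality give
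\begin{align}
\imath(\bt')-\imath(\bt)&=-\log\Big\langle\exp\sum_j\Big[\big(\sqrt{t_j'}-\sqrt{t_j}\big)\ox_j\cdot\bW_j-\tfrac12(t_j'-t_j)|\ox_j|^2\Big]\Big\rangle \label{eq:increment}\\
&\le\nabla\imath(\bt)\cdot(\bt'-\bt)+O_\prec(\|\bt'-\bt\|^2),\qquad \|\bt\|^2=\sum_jd_jt_j^2. \label{eq:jensen}
\end{align}

The input of each stage $j$ has squared norm $n_j\rho_j+O_\prec(\sqrt N)$. This follows by induction along the tree. Half of the coordinates of a uniform point on a sphere have a density bounded by a constant times the matching Gaussian density \cite{df}. So the moment inequalities for independent sums apply to each half of $\sum_ib_i^2$. The Gaussian mean of $b^2$ is a smooth function of the input power.

Now fix the stage being installed and drop its index. Put $\tX=\sqrt t\bX+\bW$ and $(\bx,\bx')=\bx\cdot\bx'/d$. Call $\bx$ \emph{typical} if $(\bx,\bx)$, $(\bx,\tX)$ and $(\tX,\tX)$ are within $\ell d^{-1/2}$ of $\rho$, $\sqrt t\rho$ and $1+t\rho$. The missing rows span a uniformly random subspace. Hence $\bX$, and by the Nishimori identity $\bx$, are typical up to negligible probability. In that case
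\begin{align}
(\ox,\bW)=\tfrac12\sqrt t\,(\ox,\ox)+O(\ell d^{-1/2}),\qquad\text{and so}\qquad \partial_t\imath=\tfrac d4\langle(\ox,\ox)\rangle+O_\prec(\sqrt d). \label{eq:typical}
\end{align}

Let $\bo$ be a uniform unit vector in this subspace. Put $z=\bo\cdot\bX$, $z^i=\bo\cdot\bx^i$, $w_0=\bo\cdot\bW$ and $g=\sqrt tz+w_0$. We compare two moves.
\begin{itemize}
\item Move 1 installs $\bo$. It deletes $g$ and adds $y=\sqrt sb+w$. For a hidden stage, $y$ is the sufficient statistic for the new coordinates $\sqrt{t_j}b+w_j$ of the children's surrogates, so that $w=\sum_j\sqrt{t_j/s}\,w_j$.
\item Move 0 replaces $w_0$ by an independent copy. It leaves the law of the whole function $\imath(\cdot)$ unchanged.
\end{itemize}
Move 1 changes $\imath(\bt)$ by
\begin{align*}
\Delta^1(\bt)=-\log\Big\langle\frac{p(y\mid z^1)}{\nu}\,\frac{\phi(w_0)}{\phi(g-\sqrt tz^1)}\Big\rangle .
\end{align*}
The change $\Delta^0$ under move 0 is the special case $b=z$, $s=t$. Let $\E'$ be the expectation over a move, given all variables of the current hybrid. We have $|\Delta^i|\prec1$. Indeed, $\Delta^i$ is a signed sum of four logarithms of conditional densities $p\le1$. Each is evaluated at a sample from $p$ with bounded second moment, so $\E p^{-1/4}=\E\int p^{3/4}\le C$.

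\subsection{Gaussian calculus}

Let $v$ and $s$ lie in compact subsets of $(0,\infty)$. Restricting to $|z|\le1$ shows that $p_v(y\mid\omega)\ge e^{-C(1+y^2+\omega^2)}$. The derivatives of $\log p_v$ in $(y,\omega,v,s)$ are polynomials in $y$, $\omega$ and posterior moments of $z$ and $w$. So they grow at most polynomially in $(y,\omega)$.

Let $(\omega,\bz)$ be centered Gaussian with a bounded covariance $\Sigma$ whose $\bz$-block is at least $cI$. Write $\omega=\bm\beta\cdot\bz+\sqrt\varsigma\,\xi$ with $\xi$ standard and independent. A derivative in the $\bz$-block acts on the density of $\bz$, one in $\bm\beta$ gives $\bz\partial_\omega$, and one in $\varsigma$ gives $\frac12\partial_\omega^2$. Therefore
\begin{align}
|\nabla_\Sigma^i\,\E_\Sigma F(\omega,\bz)|\le C\,\E_\Sigma\Big[(1+|\bz|)^{2i}\sum_{j\le2i}|\partial_\omega^jF|\Big]. \label{eq:calculus}
\end{align}
No smoothness in $\bz$ is needed, and $\Sigma$ may be singular. We also use that the density of five coordinates of $\sqrt d\,\bo$ at $\bm\xi$ is at most $C$ times the standard Gaussian density, and is $1+O((1+|\bm\xi|^4)/d)$ times that density when $|\bm\xi|\le d^{1/4}$.

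\subsection{The change in information}

Let $d\ge N^{1/3}$ and $\ell d^{-1/2}\le\eps\le N^{-c}$. A pair $(\bbm,u)$ determined by the current hybrid is an \emph{$\eps$-center} if, for $\bx$ outside a set of negligible posterior mass,
\begin{align}
(\bx,\bX),\ (\bbm,\bx),\ (\bbm,\bX),\ (\bbm,\bbm)=\rho-u+O(\eps),\qquad(\bbm,\tX)=\sqrt t\rho+O(\eps). \label{eq:center}
\end{align}
The Cauchy--Schwarz inequality for $(\bx,\bX)$ and $(\bbm,\tX)$ shows that $u$ is then within $O(\eps)$ of a feasible value. Put $r_{ij}=(\bx^i,\bx^j)-(\rho-u)$. Given $\bar u=u+O(\eps)$, define
\begin{align*}
v=\frac{\bar u}{1-t\bar u},\qquad\omega=\frac{\bo\cdot\bbm-\bar u\sqrt t\,g}{1-t\bar u},\qquad\hat\Delta^1=\log\frac{\nu}{p_v(y\mid\omega)}-\log\frac{\phi(w_0)}{q_v(g\mid\omega)},
\end{align*}
where $q_v(\cdot\mid\omega)$ is the density of $\normal(\sqrt t\omega,1+tv)$. Again $\hat\Delta^0$ is the special case $b=z$, $s=t$.

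\begin{lemma}\label{lem:row}
Fix a small constant $u_0>0$. Each statement below holds on the event that its hypothesis holds, and (i) and (ii) apply to both moves.
\begin{enumerate}[(i)]
\item Let $(\bbm,u)$ be an $\eps$-center with $u\ge u_0$, and take $\bar u=u$. For $1\le L\le N$,
\[\E'|\Delta-\hat\Delta|\prec L^{-c}+L\big(\eps+\langle|r_{12}|\rangle\big)^{1/2},\]
where $c>0$ does not depend on $\eps$.
\item Suppose in addition that $\bbm=\langle\bx\rangle$ and that $r_{12}=O(\eps)$ outside negligible mass. Take $\bar u=\langle(\bx-\bbm,\bx-\bbm)\rangle$. Let $\mathcal V$ be the sum of the posterior variances of the inner products among $\bbm,\bX,\tX,\bx^1,\bx^2$. Then
\[|\E'[\Delta-\hat\Delta]|+\E'(\Delta-\hat\Delta)^2\prec\mathcal V+1/d.\]
\item If $(\ox,\ox)\le3u_0$ outside negligible mass, then $\E'[\Delta^1-\Delta^0]\ge\psi(0,s)-C\sqrt{u_0}$, with $C$ independent of $u_0$.
\end{enumerate}
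\end{lemma}

\begin{proof}
We have $\Delta-\hat\Delta=-\log\langle F(z^1)\rangle=O_\prec(1)$, where
\begin{align*}
F(z^1)=\frac{p(y\mid z^1)}{p_v(y\mid\omega)}\,\frac{q_v(g\mid\omega)}{\phi(g-\sqrt tz^1)}\le\frac{e^{g^2+t(z^1)^2}}{p_v(y\mid\omega)}.
\end{align*}
Under the \emph{reference law}, $(\bo\cdot\bbm,z,g)$ is Gaussian with its actual covariance, and the $z^i$ are conditionally independent $\normal(\bo\cdot\bbm,\bar u)$ variables. This conditional law is the posterior of $\normal(\omega,v)$ given $g$. So $F(z^1)$ has conditional mean one, and tilting by $F$ gives the posterior of $\normal(\omega,v)$ given $y$. By \eqref{eq:center}, the covariance of $\bz=(z,g,z^1,z^2)$ is at least $cI$.

\emph{Tails.} We claim that $F(z^1)>L$ has probability at most $CL^{-c}$, up to negligible terms, under two laws: the tilted reference law, and the true law with $\bx^1$ drawn from the posterior tilted by $F$. In both, $z,g,\omega$ have Gaussian tails and $z$ has a bounded density. Let $R\ge1$ and $\bar p(y)=\int_{-R}^Rp(y\mid z')\,\mathrm dz'$. If $|\omega|\le R$, then $p_v(y\mid\omega)\ge e^{-CR^2}\bar p(y)$. Splitting at $|y|=\delta^{-1/3}$ gives
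$\mathbb P(|z|\le R,\ \bar p(y)\le\delta)\le C\delta^{2/3}$.
Thus $p_v(y\mid\omega)\ge e^{-C'R^2}$ except with probability $Ce^{-cR^2}$. It remains to see that $z^1$ has Gaussian tails. Under the first law, its conditional density is at most $1/p_v(y\mid\omega)$ times that of $\normal(\omega,v)$. Under the second, $\bx^1$ is a posterior sample after the move, so $z^1$ has the law of $z$. The claim follows.

\emph{Truncation.} Put
\begin{align*}
F_\infty=F\,\mathbf 1\{|z|,|z^1|,|g|,|y|\le\ell\}\exp(-e^{-\ell}\cosh\omega),\qquad F_L=\frac{F_\infty}{1+F_\infty/L}.
\end{align*}
By the claim, the reference mean of $F_L$ is $1-O(L^{-c})$. Given $A$, the claim and Markov's inequality also provide $L'=N^B$ such that $\langle F_{L'}\rangle/\langle F\rangle\ge1-N^{-2}$ with probability at least $1-N^{-A}$. We may therefore replace $F$ by $F_{L'}$. Since $F_{L'}\le N^B$, sets of negligible posterior mass can then be ignored.

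Let $\Theta(\Sigma)$ be the mean of $F_L(z^1)$, of $F_L(z^1)F_L(z^2)$, or of $F_\infty-F_L=F_\infty F_L/L$, when $(\omega,\bz)$ is Gaussian with covariance $\Sigma$ and $y$ is generated from $z$. Each integrand is at most $e^{C\ell^2}$. Where $e^{-\ell}\cosh\omega\le\ell^3$, its first four logarithmic derivatives in $\omega$ are at most $\ell^C$. Elsewhere the integrand and its derivatives are $O(e^{-\ell})$. By \eqref{eq:calculus}, uniformly in $L$,
\begin{align}
|\nabla\Theta|+|\nabla^2\Theta|\le\ell^C(\Theta+e^{-\ell}). \label{eq:Theta}
\end{align}
In particular, $\Theta+e^{-\ell}$ changes by at most a factor of two over a distance $O(\eps)$. For fixed $\bx^1,\bx^2$, the mean under $\E'$ is $(1+O(\ell^C/d))\Theta(\Sigma)$ plus a negligible term, where $\Sigma$ is the Gram matrix of the corresponding vectors. Under the reference law, the mean of $F_L(z^1)F_L(z^2)$ is at most one.

\emph{Part (i).} The covariance differs from the reference one by $O(\eps)$ for one sample and by $O(\eps+|r_{12}|)$ for two. Use \eqref{eq:Theta} when $|r_{12}|$ is below a small constant, and $F_L\le L$ otherwise. This gives
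\begin{align*}
\E'(\langle F_L\rangle-1)^2\prec L^{-c}+L^2(\eps+\langle|r_{12}|\rangle),\qquad\E'\langle F_{L'}-F_L\rangle\prec L^{-c}.
\end{align*}
To conclude, note that $|\log(1+\eta)|\le C\ell|\eta|$ whenever $\log(1+\eta)\ge-\ell$.

\emph{Part (ii).} Now the reference covariance is exactly the posterior average of $\Sigma$. Expand $\Theta$ about it. The linear terms average to zero, so $\eta=\langle F_{L'}\rangle-1$ satisfies $|\E'\eta|+\E'\eta^2\prec\mathcal V+1/d$. Use also $|\log(1+\eta)-\eta|\le C\ell\eta^2$.

\emph{Part (iii).} With $\bar z=z^1-z$,
\begin{align*}
\Delta^1=\log\frac\nu{p(y\mid z)}-\log\Big\langle\frac{p(y\mid z^1)}{p(y\mid z)}e^{t\bar z^2/2-\sqrt tw_0\bar z}\Big\rangle .
\end{align*}
The first term has mean $\psi(0,s)+o(1)$. As above, we may restrict the bracket to $(z^1)^2,g^2\le B\log N$, where the exponential is at most a power of $N$. Apply $\log x\le x-1$ and integrate over $y$. Since $\bar z$ has variance at most $3u_0$, the exponential has mean at most $1+C\sqrt{u_0}$. For move 0 with new noise $w$, Jensen's inequality gives $\E'\Delta^0\le\sqrt t\,\E'\langle(w_0-w)\bar z\rangle\le C\sqrt{u_0}$.
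\end{proof}

Let $\bp=(\E'z^2,\E'z\omega,\E'\omega^2,v)$. Let $\cH(\bp,t,s)$ be the mean of $\hat\Delta^1-\hat\Delta^0$ when $(z,\omega)$ is Gaussian with these moments and $\sigma$ is uniform over all gains. Define $\hat\cH$ in the same way from the remaining gains. By \eqref{eq:calculus}, both are bounded in $C^2$. Hoeffding's inequality for sampling without replacement, applied on a net, shows that $\hat\cH-\cH=O_\prec(d^{-1/2})$ in $C^1$. Moreover,
\begin{align}
\E'[\hat\Delta^1-\hat\Delta^0]=\hat\cH(\bp,t,s)+O_\prec(1/d). \label{eq:mean}
\end{align}
For feasible $u$ and $v=u/(1-tu)$, put $\bp_u=(\rho,\rho-v,\rho-v,v)$, so that $\cH(\bp_u,t,s)=H(t,s,u)$. Substituting \eqref{eq:center} in the definition of $\omega$ gives $\bp=\bp_u+O(\eps)$, and shows that $w_0$ has covariance $O(\eps)$ with $z$ and $\omega$.

\begin{lemma}\label{lem:gradient}
At $(\bp_{u^*},t^*,s^*)$, the derivatives of $\cH$ in the last three coordinates of $\bp$ vanish.
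\end{lemma}

\begin{proof}
In the scalar model, $\partial_\omega\log p_v=\E[z-\omega\mid y,\omega,\sigma]/v$ has second moment $\mathcal J=(v-M)/v^2$. Also $\E[\partial_\omega^2p_v/p_v]=0$ and $\partial_vp_v=\frac12\partial_\omega^2p_v$. By Gaussian integration by parts, the three derivatives of $\E\log(\nu/p_v)$ are $-\mathcal J$, $\mathcal J/2$ and $0$. Both moves have $M=u^*$: move 1 by Lemma~\ref{lem:Phi}(iii), and move 0 by the definition of $v^*$.
\end{proof}

\section{Comparison Functions}

The next lemma assigns to each missing row a smooth value $K(t,s)$. The value is at most the information gained by installing the row, provided that the posterior variance is $-2\partial_tK$.

\begin{lemma}\label{lem:K}
There are $\lambda_0>0$, compact intervals $\mathcal T_e\subset(0,\infty)$ containing a fixed neighborhood of $t_e^*$, and functions $K_e(t,s)$ bounded in $C^2$, such that the following holds for $0\le\lambda\le\lambda_0$, $K_e^\lambda=K_e-\lambda(t-t_e^*)^2$ and $\bt\in\prod_e\mathcal T_e$.
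\begin{enumerate}[(i)]
\item At $(t_e^*,s_e^*)$ we have $K_e=H_e(t_e^*,s_e^*,u_e^*)$ and $-2\partial_tK_e=u_e^*$.
\item $H_e(t,s,u)\ge K_e^\lambda+c(u-u_e^*)^2-C(u+2\partial_tK_e^\lambda)^2$ for all feasible $u$.
\item $n_0I_X(s_0)+\sum_en_eK_e^\lambda(t_e,s_e)\ge N\min\cF_N+cN|\bt-\bt^*|^2$, with equality at $\bt^*$.
\item Near each endpoint of $\mathcal T_e$, $K_e^\lambda$ increases toward the endpoint with slope at least $2\rho_e$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to treat $\lambda=0$ with slope $3\rho_e$ in (iv). Indeed, a small $\lambda$ gains $\lambda(t-t^*)^2$ in (ii) and loses only $O(\lambda^2(t-t^*)^2)$. The functions $H$ and $\Phi$ are equicontinuous in $N$ on compact sets, so all choices below are uniform.

\emph{Construction.} Let $\mathsf d(u,t,s)$ be the distance to $(u^*,t^*,s^*)$. For small $\eta>0$ put
\begin{align*}
\mathsf K_0=\max_{0\le u\le\rho}\{\Phi(u,s)-tu/2\},\qquad\mathsf K_1=\max_{0\le u\le\rho}\{\Phi(u,s)-tu/2-\eta\,\mathsf d^2\}.
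\end{align*}
In a small ball of radius $\delta$ about $(t^*,s^*)$, the function $\mathsf K_1$ is smooth. Its maximizer $u_1$ satisfies $\tau(u_1,s)-t=4\eta(u_1-u^*)$, and $-2\partial_t\mathsf K_1=u_1+4\eta(t-t^*)$. For $u$ near $u^*$, Lemma~\ref{lem:Phi}(iii) gives $H\ge\Phi-tu/2-C(t-\tau)^2$. Expanding about $u_1$, we find for small $\eta$ that
\begin{align}
H(t,s,u)\ge\mathsf K_1+\tfrac14\eta\,\mathsf d^2-C(u+2\partial_t\mathsf K_1)^2. \label{eq:local}
\end{align}
Let $\eta_1=\eta\delta^2/2$ and
\begin{align*}
\mathsf K_2=\mathsf K_0-\eta_1+\big(\eta_1/2-4\rho\operatorname{dist}(t,\partial\mathcal T)\big)_+,\qquad\mathsf K=\max(\mathsf K_1,\mathsf K_2).
\end{align*}
The last term of $\mathsf K_2$ is supported on two boundary layers. Choose the intervals from the leaves upward, so that the range of $s$ is already fixed. Take them large enough that $t\rho/2\le\eta_1/4$ on the lower layer and $\mathsf K_0\le\psi(0,s)+\eta_1/4$ on the upper layer. The latter is possible by Lemma~\ref{lem:Phi}(iv). We have $\mathsf K=\mathsf K_1$ near $(t^*,s^*)$ and $\mathsf K=\mathsf K_2$ outside the ball. This gives (i) and (iv).

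\emph{Property (ii).} Stay outside a small neighborhood of $(t^*,s^*)$. We claim that $H(t,s,u)\ge\mathsf K+c$ for all feasible $u$ in the interval $-2\partial_t\mathsf K$, where $\partial_t$ now denotes the subdifferential. A maximizer $\hat u<\rho$ in $\mathsf K_0$ is either zero or satisfies $\tau(\hat u,s)=t$, so $H(t,s,\hat u)=\mathsf K_0$. This settles the region outside the layers where $\mathsf K_2>\mathsf K_1$. There are three other cases.
\begin{itemize}
\item On the lower layer, $u\ge\hat u$ for some maximizer. Since $\psi$ increases with $v$, we get $H\ge\mathsf K_0-t\rho/2$.
\item On the upper layer, $u\le\hat u$ for some maximizer, so $H\ge\psi(0,s)$ by Lemma~\ref{lem:Phi}(ii).
\item Where $\mathsf K=\mathsf K_1$, the point $u$ lies between $-2\partial_t\mathsf K_1$ and a maximizer. Apply \eqref{eq:local} at $-2\partial_t\mathsf K_1$, and then Lemma~\ref{lem:Phi}(ii).
\end{itemize}
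By equicontinuity, these strict bounds persist under small changes of $(t,s,u)$.

Let $K$ be a fine mollification of $\mathsf K$, joined to $\mathsf K_1$ near $(t^*,s^*)$ by a partition of unity. The subdifferential of $\mathsf K$ is upper semicontinuous and has interval values, so it maps balls to intervals. Hence each mollified slope is a slope of $\mathsf K$ at a nearby point. Together with \eqref{eq:local}, this proves (ii) when $|u+2\partial_tK|$ is below a small constant. Otherwise (ii) holds by enlarging $C$.

\emph{Property (iii).} Given $\bt$, define $\bu$ from the root downward by $u_e'=2\partial_s\Phi_e(u_e,s_e)$. By concavity, each supremum in \eqref{eq:potential} is attained at $s_e$. Therefore
\begin{align*}
n_0I_X(s_0)+\sum_en_e\mathsf K_{0,e}=N\cF_N(\bu)+\sum_en_eR_e,\qquad R_e=\mathsf K_{0,e}-\Phi_e(u_e,s_e)+\tfrac12t_eu_e\ge0.
\end{align*}
At $\bt^*$ we have $\bu=\bu^*$ and $R_e=0$. Fix a small constant. If $|\bu-\bu^*|$ or some $R_e$ exceeds it, the right side exceeds $N\min\cF_N$ by $cN$, with $c$ independent of $\eta$ and of the intervals. Then $\mathsf K\ge\mathsf K_0-\eta_1$ suffices.

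Otherwise, argue from the leaves upward. If $s_e$ is near $s_e^*$, one short gradient step from $u_e$ in the definition of $\mathsf K_0$ shows that $R_e\ge c\min\{1,(t_e-\tau_e)^2\}$, where $\tau_e=\tau_e(u_e,s_e)$. So $t_e$ is near $t_e^*$, and by induction
\begin{align*}
|\bt-\bt^*|^2\le C\mathcal Q,\qquad\mathcal Q=|\bu-\bu^*|^2+\sum_e(t_e-\tau_e)^2.
\end{align*}
Using the same gradient step in $\mathsf K_1$, the left side of (iii) exceeds $N\min\cF_N$ by at least $(c-C\eta)N\mathcal Q$. This proves (iii) for $\mathsf K$ if $\eta$ is small. A fine enough mollification preserves it.
\end{proof}

\section{A Self-Improving Estimate}

Let $\Gamma^\lambda(\bt)=\imath(\bt)+\sum_jd_jK_j^\lambda(t_j,s_j)$, and let $\Gamma^*$ be its value at $\bt^*$. Let $\mathsf P(a,\lambda)$ be the statement that
\begin{align*}
\Gamma^*-\Gamma^\lambda(\bt)\prec N^a\quad\text{uniformly over all hybrids and all }\bt.
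\end{align*}
By \eqref{eq:jensen}, it is enough to check this on a grid of mesh $N^{-2}$ through $\bt^*$, and rounding to the grid is harmless. The goal of this appendix is the following.

\begin{proposition}\label{prop:P}
For every $a>1/3$ there is $\lambda>0$ such that $\mathsf P(a,\lambda)$ holds.
\end{proposition}

\subsection{Concentration at an approximate minimum}

\begin{lemma}\label{lem:contact}
Fix $\bt$ and vary only the current coordinate $t$. Let $K$ be deterministic with $|K''|\le C\Lambda$, where $\Lambda\ge1$. Let $\eps\le N^{-c}$ satisfy $d\eps^2\ge\Lambda\ell^2$, and put $u=-2K'(t)$. On the event that the value of $\imath+dK$ at $t$ exceeds its values at $t\pm\eps/\Lambda$ by at most $d\eps^2/\Lambda$, there is an $\eps$-center $(\bbm,u)$, except with negligible probability.
\end{lemma}

\begin{proof}
Put $\delta=\eps/\Lambda$. The hypothesis gives $\imath(t\pm\delta)-\imath(t)\ge\pm du\delta/2-Cd\delta\eps$. By \eqref{eq:increment} and \eqref{eq:typical},
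\begin{align*}
\Big\langle\mathbf 1\{\bx\text{ typical}\}\exp\Big(\mp\tfrac14d\delta\big[(\ox,\ox)-2u\big]\Big)\Big\rangle\le e^{Cd\delta\eps}.
\end{align*}
Let $\mathcal B$ be the set of typical $\bx'$ for which the typical $\bx$ with $|(\bx,\bx')-\rho+u|>C'\eps$ have posterior mass at most $e^{-\ell}$. For large $C'$, Markov's inequality shows that $\bX\in\mathcal B$. The set $\mathcal B$ is determined by the observations. Hence the probability that it contains $\bX$ and has posterior mass below $e^{-\ell/2}$ is at most $e^{-\ell/2}$.

Let $\bbm$ be the mean of the posterior conditioned on $\mathcal B$. The estimate of $(\bbm,\tX)$ follows from typicality. Those of $(\bbm,\bX)$ and $(\bbm,\bbm)$ follow because conditioning increases masses by a factor of at most $e^{\ell/2}$. That of $(\bbm,\bx)$ follows by averaging over $\bx'\in\mathcal B$ and applying Markov's inequality.
\end{proof}

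Call $\bt$ \emph{close} if $\|\bt-\bt^*\|^2\le\ell N^a$.

\begin{lemma}\label{lem:close}
Assume $\mathsf P(a,\lambda)$. Let $d\ge N^{a+\kappa}$ for some $\kappa>0$, and put $\oeps=(N^a/d)^{1/2}$. For close $\bt$, the pair $(\langle\bx\rangle,u^*)$ is an $O_\prec(\oeps)$-center and $|r_{12}|\prec\oeps$. Moreover,
\begin{align}
|\langle\bx\rangle_{\bt}-\langle\bx\rangle_{\bt^*}|^2/d\prec\oeps. \label{eq:continuity}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:jensen} at $\bt^*$, we have $\Gamma^\lambda(\bt)-\Gamma^*\le\Gamma^*-\Gamma^\lambda(2\bt^*-\bt)+O_\prec(N^a)\prec N^a$. So Lemma~\ref{lem:contact} applies outside an event of negligible probability, and $(\bx,\bX)=\rho-u^*+O_\prec(\oeps)$. The Nishimori identity gives the same estimate for $(\bx^1,\bx^2)$. Averaging gives \eqref{eq:center}.

For \eqref{eq:continuity}, first consider two sets of observations, the first a degraded version of the second, each equivalent in law to a hybrid with a close parameter. Let $\bbm$ and $\bbm'$ be the posterior means. Then $(\bbm,\bbm')$ is the conditional mean of $(\bbm,\bX)$ given both sets. So $(\bbm,\bbm')$, $(\bbm,\bbm)$ and $(\bbm',\bbm')$ all equal $\rho-u^*+O_\prec(\oeps)$, and $|\bbm-\bbm'|^2/d\prec\oeps$.

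Now add independent noise to the observations at $\bt$ and at $\bt^*$, to bring both down to the coordinatewise minimum. In a coordinate where the two SNRs were $t<t'$, this gives two observations at SNR $t$ whose noises have correlation $\varrho=\sqrt{t/t'}$. Together they are equivalent to one observation at SNR $2t/(1+\varrho)\in[t,t']$. Thus the two degraded sets and their union all have close parameters. Four applications of the previous paragraph prove \eqref{eq:continuity}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:P}}

The statement $\mathsf P(1,\lambda_0)$ follows from \eqref{eq:jensen}. Assume $\mathsf P(a,\lambda)$ with $1/3<a\le1$. Put $\gamma=(a-1/3)/2$ and $\Gamma^-=\Gamma^{\lambda/2}$. We prove the following for $0<\kappa\le c_0\gamma$, where $c_0$ is a small constant that does not depend on $a$ or $\lambda$.

\smallskip
\noindent\emph{Claim. If $\Gamma^*-\min\Gamma^-\prec N^{a-2\kappa}$ at the start of a stage, then $\Gamma^*-\min\Gamma^-\prec N^{a-\kappa/2}$ throughout that stage.} Here the minimum is over the grid.
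\smallskip

In the first hybrid, $\imath(\bt)-\imath(\bt^*)$ is an IID sum that differs from its mean by $O_\prec(\sqrt N|\bt-\bt^*|)$. So Lemma~\ref{lem:K}(iii) gives $\Gamma^*-\min\Gamma^-\prec1$. Applying the claim to the $i$th stage with $\kappa=4^{-i}c_0\gamma$ yields $\mathsf P(a',\lambda/2)$, where $a'-1/3$ is a fixed fraction of $a-1/3$. Finitely many repetitions prove the proposition.

Each row changes $\Gamma^-$ by $O_\prec(1)$. It therefore suffices to prove the bound $\bar D=N^{a-\kappa}$ while $d\ge N^{a-\kappa/2}$. Call $d$ \emph{large} if $d\ge N^{a+\kappa}$, and \emph{small} otherwise. Put
\begin{align*}
\oeps=\begin{cases}(N^a/d)^{1/2},&d\text{ large},\\1,&d\text{ small},\end{cases}\qquad\eps=N^{-\gamma/4}\oeps,\qquad\theta=N^{\gamma-a},\qquad\Lambda=N^{4\kappa}.
\end{align*}
Then $\theta\le\eps$ and $d\eps^2/\Lambda\ge\ell^2/\theta$. The first of these inequalities is where $a>1/3$ is needed.

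Let $\Gamma^+=\Gamma^-+\Lambda d(t-t^*)^2$, restricted to grid points that agree with $\bt^*$ outside the current coordinate. Correspondingly, let $K^-=K^{\lambda/2}$ and $K^+=K^-+\Lambda(t-t^*)^2$. Define
\begin{align*}
\Psi^\pm=-\frac1\theta\log\sum_{\bt}e^{-\theta\Gamma^\pm(\bt)},\qquad\pi^\pm_{\bt}=e^{\theta(\Psi^\pm-\Gamma^\pm(\bt))},\qquad D=\Psi^+-\Psi^-\ge0.
\end{align*}
Let $\chi$ be smooth and nondecreasing, with $\chi(x)=x$ on $[0,1]$ and $\chi$ constant on $[2,\infty)$. For a large even $p$, put
\begin{align*}
\varphi(D)=\chi(D/\bar D)^p,\qquad\mathcal M_d=\E\varphi(D)+\bar D^{-p},\qquad\Upsilon=\mathcal M_d^{1-2/p}/\bar D,\qquad[\xi]=\E\Big[\varphi'(D)\sum_{\bt}\pi^\pm_{\bt}\xi(\bt)\Big].
\end{align*}
H\"older's inequality and $\theta\bar D\ge1$ give $\E\varphi'\le C\Upsilon$ and $\E|\varphi''|\le C\theta\Upsilon$. We will show that
\begin{align}
\mathcal M_{d-1}-\mathcal M_d\prec\Upsilon\,\oeps^2/\Lambda. \label{eq:step}
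\end{align}

\emph{Step 1: Active points.} For either sign, call $\bt$ \emph{active} if $\Gamma^\pm(\bt)\le\min\Gamma^\pm+\ell/\theta$. Other points have negligible weight. Active points are close, by $\mathsf P(a,\lambda)$ and the identity $\Gamma^-=\Gamma^\lambda+\frac\lambda2\|\bt-\bt^*\|^2$. They also stay away from the endpoints of $\mathcal T$. Indeed, \eqref{eq:typical} gives $|\partial_t\imath|\le(\rho+o(1))d$, so by \eqref{eq:jensen} and Lemma~\ref{lem:K}(iv) a short inward step from near an endpoint lowers $\Gamma^\pm$ by $cd$.

At close points, $|\partial_t\Gamma^-|\prec d\oeps$. For large $d$ this follows from \eqref{eq:typical} and Lemma~\ref{lem:close}, and for small $d$ it is trivial. By \eqref{eq:jensen}, active points of $\Gamma^+$ satisfy
$\ell/\theta\ge\Gamma^+(\bt)-\Gamma^*\ge\frac12\Lambda d(t-t^*)^2-O_\prec(d\oeps|t-t^*|)$.
Hence
\begin{align}
|t-t^*|\prec\oeps/\Lambda\ \text{ at these points},\qquad\Gamma^*-\Psi^+\prec N^{a-3\kappa}. \label{eq:plus}
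\end{align}
At every active point, Lemma~\ref{lem:contact} gives an $\eps$-center $(\bbm,u)$. We may take $u$ to be the feasible value nearest to $-2\partial_tK^\pm$, from which it differs by $O(\eps)$. Thus $u$ is a deterministic function of $\bt$. By Lemma~\ref{lem:close}, or trivially for small $d$, we have $|u-u^*|+|r_{12}|\prec\oeps$.

\emph{Step 2: Overlap of two samples.} The weights $\varphi'(D)\pi^\pm_{\bt}$ depend on $\bX$, so the Nishimori identity does not apply under $[\,\cdot\,]$. Instead we integrate by parts in $\bW$. Since $|\nabla_{\bW}\imath|=\sqrt t|\langle\ox\rangle|\prec\sqrt d$ at every grid point, the gradient of a weight is $O_\prec(\sqrt d\,\pi^\pm_{\bt}(\theta\varphi'+|\varphi''|))$. Let $f$ be a function of $n$ samples with $|f|\prec\alpha$ at active points. Then
\begin{align*}
\big[\langle f\,(\ox^1,\bW)\rangle/\sqrt t\big]=\Big[\Big\langle f\,\Big(\ox^1,\sum_{i\le n}\ox^i-n\ox^{n+1}\Big)\Big\rangle\Big]+O_\prec(\Upsilon\theta\alpha).
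\end{align*}
Up to $O(\eps)$, we have $(\ox^1,\bW)=\sqrt tu$, $(\ox^1,\ox^1)=2u$, and $(\ox^1,\ox^i)=u+r_{1i}$ for $i>1$. The terms in $u$ cancel. Taking $f=1$, $n=1$ and then $f=r_{12}$, $n=2$ gives
\begin{align*}
[\langle r_{12}\rangle]=O_\prec(\Upsilon\eps),\qquad[\langle r_{12}^2\rangle]=2[\langle r_{12}r_{13}\rangle]+O_\prec(\Upsilon\eps\oeps).
\end{align*}
Let $\bh=\langle\bx\rangle-\bbm$. By \eqref{eq:center}, $r_{12}=(\bx^1-\bbm,\bx^2-\bbm)+O(\eps)$. So $\langle r_{12}\rangle=(\bh,\bh)+O(\eps)$, and up to $O_\prec(\eps\oeps)$,
\begin{align*}
\langle r_{12}r_{13}\rangle=\langle(\bx-\bbm,\bh)^2\rangle\le(\bh,\bh)\langle(\bx^1-\bbm,\bx^2-\bbm)^2\rangle^{1/2}\prec\oeps\,(\bh,\bh).
\end{align*}
The middle inequality bounds an operator norm by a Frobenius norm. We conclude that
\begin{align}
[(\bh,\bh)]\prec\Upsilon\eps,\qquad[\langle r_{12}^2\rangle]\prec\Upsilon\eps\oeps. \label{eq:overlap}
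\end{align}

\emph{Step 3: Drift.} At active points with $u\ge u_0$, we claim that
\begin{align}
\E'[\Delta^1-\Delta^0]=H(t,s,u)+\Xi+\mathcal R,\qquad[|\mathcal R|]\prec\Upsilon\oeps^2/\Lambda, \label{eq:drift}
\end{align}
where $\Xi$ depends neither on $\bt$ nor on the sign, and $\mathcal R=0$ at all other points.

For large $d$, apply Lemma~\ref{lem:row}(ii) with the center from Lemma~\ref{lem:close}. At an active point, $\mathcal V\le C(\eps^2+\langle r_{12}^2\rangle)$ and $\bp=\bp_u+O(\eps+(\bh,\bh))$. All arguments of $\cH$ are within $O_\prec(\oeps)$ of the point $*$ in Lemma~\ref{lem:gradient}. That lemma, \eqref{eq:mean} and \eqref{eq:overlap} give \eqref{eq:drift} with $[|\mathcal R|]\prec\Upsilon\eps\oeps$ and
\begin{align*}
\Xi=\partial_1\cH(*)\,\big((\bX,\bX)-\rho\big)+(\hat\cH-\cH)(*).
\end{align*}
For small $d$, apply Lemma~\ref{lem:row}(i) with the center from Step 1 and $L=\eps^{-1/8}$. By \eqref{eq:overlap} and H\"older's inequality, we get $\Xi=0$ and $[|\mathcal R|]\prec\Upsilon\eps^c$. Both error bounds suffice if $c_0$ is small.

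For the minus sign, Lemma~\ref{lem:K}(ii) gives $H\ge K^--C\eps^2$. Points with $u<u_0$ occur only for small $d$. There, Lemma~\ref{lem:row}(iii) and Lemma~\ref{lem:K}(ii) at the feasible value $0$ give $\E'[\Delta^1-\Delta^0]\ge K^-$, provided that $u_0$ is a small enough constant.

For the plus sign, let $K^*=K(t^*,s^*)$. By \eqref{eq:Phi} and the concavity of $\Phi$, we have $H(t,s^*,u)\le K^*-(t-t^*)u/2$. Since $K^+$ is convex in $t$, we have $K^+\ge K^*-(t-t^*)u^*/2$. So \eqref{eq:plus} gives $H-K^+\prec\oeps^2/\Lambda$. Points with $u<u_0$ do not contribute. Indeed, $\varphi'(D)\ne0$ forces $D\le2\bar D$. An active point of $\Gamma^+$ is then within $3\bar D\le3dN^{-\kappa/2}$ of minimizing $\Gamma^-$. Applying Lemma~\ref{lem:contact} to $K^-$, with $1$ in place of $\Lambda$, shows that $u=-2\partial_tK^-+o(1)=u^*+o(1)$.

\emph{Step 4: Taylor expansion.} Move 1 adds $\Delta^1-K^\pm$ to $\Gamma^\pm$. Move 0 adds $\Delta^0$ and does not change $\E\varphi(D)$. Expand $\varphi(D)$ under both moves and subtract. The first-order term is
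\begin{align*}
\E\Big[\varphi'(D)\sum_\pm\pm\sum_{\bt}\pi^\pm_{\bt}\big(\E'[\Delta^1-\Delta^0]-K^\pm\big)\Big].
\end{align*}
Here $\Xi$ cancels, so Step 3 bounds this term above by $O_\prec(\Upsilon\oeps^2/\Lambda)$.

Adding one constant to both $\Gamma^+$ and $\Gamma^-$ does not change $D$. In the remainder we may therefore replace each increment by its difference $\xi(\bt)$ from the increment at $\bt^*$. Along a move, the weights change by a bounded factor and $D$ changes by $O_\prec(1)$. So the remainder is $O_\prec(\Upsilon\theta\alpha)$ if $\E'\xi(\bt)^2\prec\alpha$ at active points. We can take $\alpha=\oeps$. This is trivial for small $d$. For large $d$, Lemma~\ref{lem:row}(ii) replaces $\Delta$ by $\hat\Delta$. Between $\bt^*$ and $\bt$, the variable $\omega$ changes by $O_\prec(\oeps^{1/2})$ by \eqref{eq:continuity}, while $K^\pm$ and the other arguments of $\hat\Delta$ change by $O_\prec(\oeps)$. Since $\theta\oeps\le\eps\oeps\le\oeps^2/\Lambda$, this proves \eqref{eq:step}.

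\emph{Step 5: Summation.} By concavity, \eqref{eq:step} gives $\mathcal M_{d-1}^{2/p}-\mathcal M_d^{2/p}\prec\oeps^2/(\Lambda\bar D)$. We have $\sum_d\oeps^2\prec N^{a+\kappa}$, and $\mathcal M^{2/p}\prec N^{-2\kappa}$ at the start of the stage. Hence $\mathcal M_d^{2/p}\prec N^{-2\kappa}$ throughout, and $\mathbb P(D>\bar D)\le N^{-\kappa p/2}$ for large $N$. Since $p$ is arbitrary, $D\prec\bar D$. Finally, $\Gamma^*-\min\Gamma^-\le\Gamma^*-\Psi^++D\prec\bar D$ by \eqref{eq:plus}. This proves the claim. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:moments}

Take $a-1/3$ and $\kappa$ positive and arbitrarily small, and work at $\bt^*$. By Proposition~\ref{prop:P}, Lemma~\ref{lem:close} applies whenever $d\ge N^{a+\kappa}$. In the scalar model of stage $e$, let $g=\sqrt tz+w_0$ with $w_0$ independent and standard Gaussian, and put
\begin{align*}
G_e=\log\frac{\phi(w_0)}{q_v(g\mid\omega)}+\mu_ez^2.
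\end{align*}
Direct calculation gives $\var(G_e)=tu+2\mu_etuv+2\mu_e^2\rho_e^2$ and $\E[(\zeta^2-1)G_e]=tu+2\mu_ev$. So \eqref{eq:mu} and \eqref{eq:Ve} say that
\begin{align}
\E[(\zeta^2-1)(T_e-G_e)]=0,\qquad V_e=\E\var(T_e\mid\sigma)-\var(G_e). \label{eq:balance}
\end{align}
Regard $\E[T_e-G_e]$ as a function of $\bp$. Its derivative in the first coordinate is $\E[(\zeta^2-1)(T_e-G_e)]/(2v)$. By \eqref{eq:balance} and Lemma~\ref{lem:gradient}, its whole gradient vanishes at $\bp_{u^*}$.

For each hybrid, define
\begin{align*}
S=\imath(\bt^*)+\sum_j\mu_j|\bX_j|^2+\sum_{\text{missing rows}}\E[T-G\mid\sigma]-N\min\cF_N,
\end{align*}
where each missing row uses its own stage and gain. In the last hybrid, $S=\imath-N\min\cF_N$. In the first, $S$ is a sum of $n_0$ independent copies of $T_0-\E T_0$. To see this, note that the means of the power terms cancel by the definition of $\rho_j$, and use the equality in Lemma~\ref{lem:K}(iii).

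The two moves change $S$ by
\begin{align*}
\xi^1=\Delta^1+\bar\mu b^2-\mu z^2-\E[T-G\mid\sigma],\qquad\xi^0=\Delta^0,
\end{align*}
and move 0 preserves the law of $S$. Let $d\ge N^{a+\kappa}$. Lemma~\ref{lem:row}(ii) applies with $\mathcal V\prec\oeps^2$ and $\bp=\bp_{u^*}+O_\prec(\oeps)$. When only the remaining gains are averaged, the gradient above is $O_\prec(d^{-1/2})$. Therefore
\begin{align}
\E'[\xi^1-\xi^0]=O_\prec(\oeps^2). \label{eq:first}
\end{align}
Let $\widetilde T=T-\E[T-G\mid\sigma]$, and let $G'$ be $G$ with an independent copy of $w_0$. By Lemma~\ref{lem:row}(ii) and \eqref{eq:calculus}, $\E'[(\xi^1)^2-(\xi^0)^2]$ is within $O_\prec(\oeps)$ of
\begin{align*}
\E(\widetilde T-G)^2-\E(G'-G)^2=V_e-2\cov\big(\widetilde T-G',\,\E[G\mid z,\omega]\big).
\end{align*}
The variable $\E[G\mid z,\omega]$ is a constant plus a quadratic form in $(z,\omega)$. The vanishing of the gradient means that $T-G'$ is uncorrelated with all such forms. (If $v=\rho$, then $\omega=0$ and this is \eqref{eq:balance}.) Hence
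\begin{align}
\E'[(\xi^1)^2-(\xi^0)^2]=V_e+O_\prec(\oeps). \label{eq:second}
\end{align}

Let $m_k=\E(S/\sqrt N)^k$. By the binomial theorem, \eqref{eq:first}, \eqref{eq:second} and $|\xi^i|\prec1$, installing a row changes $m_k$ by
\begin{align*}
\binom k2\frac{V_e}N\,m_{k-2}+O_\prec(\delta_d)\big(1+\E|S/\sqrt N|^{k-1}\big),
\end{align*}
where $\delta_d=\oeps^2N^{-1/2}+\oeps N^{-1}+N^{-3/2}$. For the last $N^{a+\kappa}$ rows of a stage, the same holds trivially with $\delta_d=N^{-1/2}$. In total, $\sum\delta_d\prec N^{a+\kappa-1/2}$. For even $k$, Gr\"onwall's inequality shows that $m_k$ stays bounded.

The Gaussian moments satisfy $g_k'=\binom k2g_{k-2}$, and initially $m_k=g_k(n_0V_0/N)+O(N^{-1/2})$. By induction on $k$, in every hybrid $m_k$ is within $O_\prec(N^{a+\kappa-1/2})$ of $g_k$ evaluated at the variance accumulated so far. The last hybrid gives the moment formula. The case $k=1$ is the statement about mutual information, and convergence in distribution follows by the method of moments.

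Finally, a terminal stage with unit gains has $t_e^*=s_e$. If we install it last, its surrogate is equivalent to its true observation. Lemma~\ref{lem:close} with $d=n_e$ then gives the MMSE. \qed

\section{Proof of Theorem \ref{thm:generic}}

Let $\cF$ be the potential formed from the limiting ratios $\alpha_e$, powers and spectra, with the added constraint $t\le1/u$ in \eqref{eq:Phi} for gain stages. Each of its terms is a supremum of expressions that are continuous under these limits. So $\cF$ is lower semicontinuous, and
\begin{align}
\liminf\cF_N(\bu_N)\ge\cF(\bu)\quad\text{whenever }\bu_N\to\bu. \label{eq:liminf}
\end{align}
Adding $I(b;y\mid z)$ to a terminal term does not affect the minimizers, so we may use $\nu=\phi(w)$ in every stage. Where the maximum in \eqref{eq:Phi} is interior, the Hessian formula of \cite{payaro} gives
\begin{align*}
2\partial_u\partial_s\Phi=\frac{\E\cov(z,b)^2}{\E\var(z)^2},\qquad-2\partial_s^2\Phi=\E\var(b)^2-\frac{(\E\cov(z,b)^2)^2}{\E\var(z)^2},
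\end{align*}
with all moments conditional on $(y,\omega,\sigma)$. The first quantity is positive if $\tau>0$, since otherwise $\E[z\mid y,\omega,\sigma]$ would not depend on $y$ and $M$ would equal $v$. The second is positive for hidden stages, by the Cauchy--Schwarz inequality and Assumption~\ref{ass:nondeg}(i)--(ii). Where a constraint is active, $\partial_s\Phi$ does not depend on $u$ and is strictly decreasing in $s$. In all cases $2\partial_s\Phi\le1/s$. Let $\bu$ be any minimizer of $\cF$.

\emph{Step 1: All entries of $\bu$ are positive.} At $u_e'=0$, the term of $e$ is $\alpha_e\lim_{s\to\infty}\Phi_e(u_e,s)$. This is infinite for a hidden channel, for a gain stage with $u_e>0$, and for a root of infinite entropy. In the remaining case, suppose $u_0'=0$ and raise it to $\delta$. Raise the outputs of the adjacent gain stages by $O(\delta)$, so that their terms stay zero. The channels that follow have bounded Fisher information, uniformly in $s$ if they are hidden, so $\tau$ is bounded by the van Trees inequality. Their terms therefore grow by $O(\delta)$. The root term has slope $-\infty$ at zero, which contradicts minimality.

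It follows that each supremum in \eqref{eq:potential} is attained at a unique $s_e\ge0$ and that $\cF$ is differentiable at $\bu$. With $t_j=\tau_j(u_j,s_j)\ge0$, the first-order conditions read $s_e=\sum_{j\text{ child of }e}t_j$. They also hold when $u_e'$ is at its upper limit, since $s_e=0$ there.

\emph{Step 2: All $t_e$ are positive.} Proceed from the leaves upward. Let $e$ be a channel stage with $s_e>0$, and let $j$ be the gain stage before it. Since $\E[zb]\ne0$, we have $\Phi_e(u,s)=\psi(\rho_e,s)-I^*_{\rho_e}(u)$ for $(u,s)$ near $(\rho_e,s_e)$. So $t_e>0$ unless $u_e=\rho_e$. If $t_e>0$, then $t_j>0$ and the induction continues.

Suppose $u_e=\rho_e$. Then the term of $j$ is zero, and lowering $u_e$ slightly reduces the term of $e$ by $\alpha_eI^*_{\rho_e}(u_e)$. If $u_j<\rho_j$, no other term changes, a contradiction. If $u_j=\rho_j$, move to
\begin{align*}
u_j=\E\frac{\rho_j}{1+\delta\sigma^2\rho_j},\qquad u_j'=\E\frac{\sigma^2\rho_j}{1+\delta\sigma^2\rho_j}
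\end{align*}
for small $\delta$. The terms of the siblings of $j$ do not increase. The term of its parent increases by at most $\alpha_jI^*_{\rho_j}(u_j)$, because the parent's $\Phi$ is at most $\frac12\log(1+s\rho_j)$. This bound and the new term of $j$ sum to
\begin{align*}
\tfrac12\alpha_j\big[\E\log(1+\delta\sigma^2\rho_j)-\delta u_j'\big]<\tfrac12\alpha_e\big[\log(1+\delta\rho_e)-\delta u_e\big]\le\alpha_eI^*_{\rho_e}(u_e).
\end{align*}
The strict inequality is Jensen's inequality for the spectrum of $\bA\bA^T$. Again $\cF$ decreases, a contradiction.

\emph{Step 3: The minimizer is interior.} Now \eqref{eq:stationary} holds. For a gain stage $j$, the variable $u_j$ is an MMSE at SNR at least $t_j$. Comparison with the linear estimator shows that it is feasible, so $v_j\le\rho_j$. For the channel stage $e$ that follows, $u_e$ is the average of $\sigma^2v_j/(1+t_e\sigma^2v_j)$ over the spectrum of $\bA\bA^T$. By Jensen's inequality this is strictly less than $\rho_e/(1+t_e\rho_e)$, so $v_e<\rho_e$. Hence all inner maxima are interior and nondegenerate, and $\cF_N\to\cF$ in $C^2$ near $\bu$. For the linear model, Steps 1--3 follow directly from $0<\tau\le C$.

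\emph{Step 4: Uniqueness and nondegeneracy.} The function $f=\min\cF$ is concave in the vector $\bs$ of terminal SNRs. By Alexandrov's theorem it is twice differentiable almost everywhere; this fact is used in a similar way in \cite{ekj}. At such a point, for all $\bu$ and small $\bh$,
\begin{align*}
\cF(\bu)+\nabla_{\bs}\cF(\bu)\cdot\bh\ge f(\bs+\bh)\ge f(\bs)+\nabla f\cdot\bh-C|\bh|^2.
\end{align*}
The gradients are bounded, so $\cF(\bu)-f\ge c|\nabla_{\bs}\cF(\bu)-\nabla f|^2$. Thus all minimizers share the values $\partial_s\Phi_e$ at the terminal stages.

Each $\partial_s\Phi_e$ is nondecreasing in $u_e$, with positive derivative at a minimizer. So $s_e$ and $\partial_s\Phi_e$ determine $u_e$, and then $t_e$. By \eqref{eq:stationary}, these values for the children of a node determine $s$ and $\partial_s\Phi$ for that node. Hence the minimizer is unique. The same inequality shows that a null vector of the Hessian leaves the terminal values $\partial_s\Phi_e$ unchanged to first order. Such a vector also solves the linearization of \eqref{eq:stationary}, so the same induction shows that it is zero.

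The Hessian is therefore positive definite. Local $C^2$ convergence and \eqref{eq:liminf} now give Definition~\ref{def:regular}. The stationary points converge, and with them $V^{(N)}$. \qed

\begin{thebibliography}{99}

\bibitem{ppv} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~56, 2010.

\bibitem{reeves} G.~Reeves, ``Additivity of information in multilayer networks via additive Gaussian noise transforms,'' 2017, arXiv:1710.04580.

\bibitem{rp} G.~Reeves and H.~D. Pfister, ``The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact,'' in \emph{Proc.\ IEEE Int.\ Symp.\ Inform.\ Theory}, 2016.

\bibitem{barbier16} J.~Barbier, M.~Dia, N.~Macris, and F.~Krzakala, ``The mutual information in random linear estimation,'' 2016, arXiv:1607.02335.

\bibitem{barbier19} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane, and L.~Zdeborov\'a, ``Optimal errors and phase transitions in high-dimensional generalized linear models,'' \emph{Proc.\ Natl.\ Acad.\ Sci.}, vol.~116, 2019.

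\bibitem{gabrie} M.~Gabri\'e, A.~Manoel, C.~Luneau, J.~Barbier, N.~Macris, F.~Krzakala, and L.~Zdeborov\'a, ``Entropy and mutual information in models of deep neural networks,'' 2018, arXiv:1805.09785.

\bibitem{chenxia} H.-B. Chen and J.~Xia, ``Free energy of multi-layer generalized linear models,'' 2021, arXiv:2108.12615.

\bibitem{bmmk} J.~Barbier, N.~Macris, A.~Maillard, and F.~Krzakala, ``The mutual information in random linear estimation beyond i.i.d.\ matrices,'' 2018, arXiv:1802.08963.

\bibitem{li} Y.~Li, Z.~Fan, S.~Sen, and Y.~Wu, ``Random linear estimation with rotationally-invariant designs: Asymptotics at high temperature,'' 2022, arXiv:2212.10624.

\bibitem{oai} OpenAI, ``All-temperature pressure for orthogonally invariant Ising spin glasses'' and ``The spherical perceptron with bi-orthogonally invariant disorder,'' preprints, Sep.\ 2026, github.com/openai/math.

\bibitem{ekj} A.~El~Alaoui, F.~Krzakala, and M.~I. Jordan, ``Finite size corrections and likelihood ratio fluctuations in the spiked Wigner model,'' 2017, arXiv:1710.02903.

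\bibitem{hoydis} J.~Hoydis, R.~Couillet, and P.~Piantanida, ``The second-order coding rate of the MIMO Rayleigh block-fading channel,'' 2013, arXiv:1303.3400.

\bibitem{chatterjee} S.~Chatterjee, ``A generalization of the Lindeberg principle,'' \emph{Ann.\ Probab.}, vol.~34, 2006.

\bibitem{opper} M.~Opper and O.~Winther, ``Expectation consistent approximate inference,'' \emph{J.\ Mach.\ Learn.\ Res.}, vol.~6, 2005.

\bibitem{gt} F.~Guerra and F.~L. Toninelli, ``Central limit theorem for fluctuations in the high temperature region of the Sherrington--Kirkpatrick spin glass model,'' \emph{J.\ Math.\ Phys.}, vol.~43, 2002.

\bibitem{bm} J.~Barbier and N.~Macris, ``The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference,'' \emph{Probab.\ Theory Related Fields}, vol.~174, 2019.

\bibitem{mourrat} J.-C. Mourrat, ``Nonconvex interactions in mean-field spin glass models,'' \emph{Probab.\ Math.\ Phys.}, vol.~2, 2021.

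\bibitem{gg} S.~Ghirlanda and F.~Guerra, ``General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity,'' \emph{J.\ Phys.\ A}, vol.~31, 1998.

\bibitem{gsv} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~51, 2005.

\bibitem{payaro} M.~Payar\'o and D.~Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~55, 2009.

\bibitem{lucibello} C.~Lucibello, F.~Morone, G.~Parisi, F.~Ricci-Tersenghi, and T.~Rizzo, ``Anomalous finite size corrections in random field models,'' 2014, arXiv:1406.6577.

\bibitem{eky} L.~Erd\H{o}s, A.~Knowles, and H.-T. Yau, ``Averaging fluctuations in resolvents of random band matrices,'' \emph{Ann.\ Henri Poincar\'e}, vol.~14, 2013.

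\bibitem{df} P.~Diaconis and D.~Freedman, ``A dozen de Finetti-style results in search of a theory,'' \emph{Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Statist.}, vol.~23, 1987.

\end{thebibliography}

\end{document}
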